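# The Minimax Regret of Ranking in Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ranking bandit of Shidani, Deligiannidis and Doucet, a learner fills $L$ positions from $K$ items with features in $\mathbb R^d$. Each position pays a generalized linear reward that depends on its item and on the preceding one. Their algorithm has regret of order $\kappa Ld\sqrt T\log T$, where $\kappa$ is the ratio of the largest to the smallest slope of the links. Under weaker assumptions, we give a polynomial-time algorithm with regret $O(\kappa L\sqrt{dT\log K}\,\log d)$. When $\kappa\ge2$ and $\kappa^2d^2\le K\le d^{O(1)}$, we prove a lower bound that matches it up to a constant. The minimax regret in this range is therefore $\Theta(L\min\{T,\kappa\sqrt{dT}\log^{3/2}d\})$. In particular, a known link whose slope varies by only a factor of two can make the problem harder than every linear one by a factor of order $\log d$.

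## 1 Introduction

In a *multi-armed bandit*, a learner repeatedly chooses an arm and observes a noisy reward. Its regret is the reward it loses by not knowing the best arm in advance (Lattimore and Szepesvári 2020). In a *generalized linear* bandit, the mean reward is a known increasing function, the link, of a linear index. Filippi et al. (2010) obtained regret $\tilde O(\kappa d\sqrt T)$ using only bounds on the slope of the link.

Sharper bounds use more regularity. For self-concordant links, $\kappa$ can be removed from the leading term (Abeille, Faury and Calauzènes 2021; Lee, Yun and Jun 2024). For finitely many arms, Li, Lu and Zhou (2017) reach $\tilde O(\kappa\sqrt{dT\log K})$, assuming a bounded second derivative, diverse random contexts and a horizon of order at least $d^3$. For the logistic link, Mason, Jun and Jain (2022) obtain a $\sqrt d$ leading term for fixed arms, with an additive term quadratic in $d$. Bae and Lee (2026) obtain $\tilde O(\sqrt{dT})$ for that link without context diversity. Zheng et al. (2026) allow nondifferentiable links and heavy tails, with regret $\tilde O(d^{3/2}\sqrt T)$ under finite variance.

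Bandit algorithms for ranking go back to Radlinski, Kleinberg and Joachims (2008), and Li, Lattimore and Szepesvári (2019) use experimental design to rank items with linear features. Shidani, Deligiannidis and Doucet (2022) let neighbouring items interact and represent lists as paths in a layered graph. Their Theorem 1 bounds the regret of RankUCB by $O(\kappa L\sqrt{dT\beta_T\log T})$. They summarize this as $\tilde O(L\sqrt{dT})$. However, $\beta_T$ contains a log-determinant of order $d\log T$, so the guarantee is of order $\kappa Ld\sqrt T\log T$.

### 1.1 Our Contribution

Theorem 1 replaces the factor $d\log T$ in that guarantee by $\sqrt{d\log K}\log d$, for $L\le K$. It has no additive term and needs neither differentiability nor norm bounds. The position weights may also be unknown.

Theorem 2 shows that every factor in the new bound is necessary for catalogues of polynomial size. This includes the factor $\log d$, which is absent for linear rewards. Li, Wang and Zhou (2019) found an extra logarithm in linear bandits that is caused by changing arm sets. Here the arms are fixed and the link is the cause. We know of no earlier result of this kind, even for one position.

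The algorithm builds on several known tools:

- optimal design (Kiefer and Wolfowitz 1960), restricted to distributions of small regret (Dudík et al. 2011; Wagenmaker, Katz-Samuels and Jamieson 2021);
- robust averaging of inverse-propensity estimates (Camilleri, Katz-Samuels and Jamieson 2021);
- the confidence schedule of Auer and Ortner (2010);
- multilevel Monte Carlo (Giles 2008), as applied to nested expectations by Bujok, Hambly and Reisinger (2015).

The lower bound uses the set system of Nisan and Wigderson (1994). Its link is in the spirit of classical Lipschitz functions that are nondifferentiable on a prescribed null set (Zahorski 1946). Isolating one arm with a steep link appears in Dong, Ma and Van Roy (2019). Related adaptive estimation problems with independent latent means are studied by Wang et al. (2022) and Dewasurendra (2026). In our problem the $K$ indices must lie in a subspace of dimension $d\ll K$.

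## 2 Notation and Setting

The items $A=\{1,\dots,K\}$ have known features $v_i\in\mathbb R^d$. In round $t\le T$ the learner picks a list $a_t\in A^L$. As in the layered graph of Shidani et al., items may repeat. For each position $l$ the learner observes
$$r_t^l=f^l\big(\langle\theta^l,\,v_{a_t^l}+w_lv_{a_t^{l-1}}\rangle\big)+\eta_t^l .$$
Here $a_t^0=0$. The vector $v_0$, the weights $w_l$, the links $f^l$ and the horizon are known, and the vectors $\theta^l$ are unknown. The noise variables are independent, centered and 1-subgaussian. If $\mu(a)$ is the total mean reward of the list $a$, the expected regret is
$$\mathcal R_T=T\max_a\mu(a)-\mathbb E\sum_{t\le T}\mu(a_t).$$

The links have slopes between known constants $0<c_1\le c_2$ (Assumption 2 below), and $\kappa=c_2/c_1$. For the upper bound we replace $\theta^l$ by $c_1\theta^l$ and $f^l$ by $f^l(\cdot/c_1)$. Then $f^l$ is $\kappa$-Lipschitz and its inverse $h^l$ is 1-Lipschitz.

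A *super-arm* at position $l$ is a pair $e=(i,j)$ of consecutive items, with $i=0$ when $l=1$. Let $E_l$ be the set of these pairs, regarded as disjoint for different $l$. For $e\in E_l$ put
$$x_e=v_j+w_lv_i,\qquad u_e=\langle\theta^l,x_e\rangle,\qquad \mu_e=f^l(u_e).$$

## 3 The Flow-Based Approach for Ranking

A path can be poor even when each of its super-arms lies on a good path. We therefore eliminate distributions over lists rather than individual super-arms.

**Definition 1.** A *flow* is a nonnegative vector $\pi=(\pi_e)$ that sums to one on $E_1$ and satisfies $\sum_i\pi^l_{(i,j)}=\sum_{i'}\pi^{l+1}_{(j,i')}$ for every item $j$ and every $l<L$.

Each list defines a flow. Conversely, given a flow, choose each next item with probability proportional to the flow leaving the current one. The resulting list contains $e$ with probability $\pi_e$. For a vector $y=(y_e)$ write $y(\pi)=\sum_e\pi_ey_e$, so that this random list has mean reward $\mu(\pi)$.

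**Exploring All Positions Together.** Let $\mathcal P$ be a polytope of flows, and call $e$ *active* if $\pi_e>0$ for some $\pi\in\mathcal P$. Given weights $s_e\ge1$, define
$$V_l(\pi)=\sum_{e\in E_l}\pi_es_e^{-1}x_ex_e^{\mathsf T}.$$
Inverses and determinants are taken on the span of the active features at position $l$. We call $\pi\in\mathcal P$ a *design* if the matrices $V_l=V_l(\pi)$ are invertible there and
$$\sum_l\sum_{e\in E_l}\pi'_es_e^{-1}\|x_e\|^2_{V_l^{-1}}\le2Ld\qquad\text{for all }\pi'\in\mathcal P.\tag{1}$$

**Finding a Design.** Any $\pi$ that maximizes the concave function $\sum_l\log\det V_l(\pi)$ over $\mathcal P$ to within $1/6$ is a design (Appendix A.2). This convex program has at most $LK^2$ variables.

## 4 Ranking Multilevel Algorithm

Applying $h^l$ to an average of rewards gives a biased estimate of $u_e$. Long batches reduce the bias, but they visit few super-arms. We use many short batches and correct their bias with a few long ones.

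Suppose we hold intervals $[\hat u_e-b_e,\hat u_e+b_e]$ with $b_e\le1$, and an accuracy $\epsilon=2^{-m}$. Let $N_0$ be the least power of two with $N_0\ge88^2d(1+\log_2N_0)$, and put
$$G=1+\log_2N_0,\qquad N=N_0\epsilon^{-2},\qquad s_e=1+b_e/\epsilon .$$
Let $\pi$ be a design for these weights. One *sweep* does the following for each level $j=0,\dots,\log_2N$. It draws
$$n_j=\big\lceil N2^{-j}\min\{1,\epsilon2^{j/2}\}\big\rceil$$
independent lists from $\pi$ and plays each for a batch of $2^j$ rounds.

Consider a batch with super-arm $e$ at position $l$. Apply $h^l$ to the mean of its first $2^i$ rewards at that position, project the result onto the interval of $e$, and call it $Y_i$. Put $Y_{-1}=\hat u_e$. The sweep returns
$$\hat\theta^l=V_l^{-1}\Big(\sum_{e\in E_l}\frac{\pi_e\hat u_e}{s_e}x_e+\sum_j\frac1{n_j}\sum_{\text{batches of level }j}\frac{Y_j-Y_{j-1}}{s_e}x_e\Big).$$

**Lemma 1.** *A sweep takes at most $6GN$ rounds. If $|\hat u_e-u_e|\le b_e$ for all active $e$, then every active feature $x$ at position $l$ satisfies*
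$$\mathbb E\langle x,\hat\theta^l-\theta^l\rangle^2\le113\,G\,\|x\|^2_{V_l^{-1}}/N .$$

The proof is in Appendix A.1. Define
$$D=\min\{d,\log2K\}+\log2L,$$
and let $M\ge0$ be the least integer with $4^MGN_0D\ge T$. Below, $C_0$ is a large absolute constant.

**Algorithm 1: RankML** (stopped after $T$ rounds)

1. Let $\mathcal P_0$ be the set of all flows. Set $\hat u_e=h^l(0)$ and $b_e=1$ for $e\in E_l$.
2. For $m=0,\dots,M-1$, with $\epsilon=2^{-m}$:
   - Compute a design in $\mathcal P_m$ and run $\lceil C_0(D+M-m)\rceil$ sweeps.
   - For each active $e\in E_l$, set $b_e\leftarrow\min\{1,22\sqrt{G/N}\|x_e\|_{V_l^{-1}}\}$.
   - If $b_e<1$, set $\hat u_e$ to the median of $\langle x_e,\hat\theta^l\rangle$ over the sweeps. Otherwise set $\hat u_e=h^l(0)$.
   - With $\hat\mu_e=f^l(\hat u_e)$, let $\mathcal P_{m+1}=\{\pi\in\mathcal P_m:\hat\mu(\pi)\ge\max_{\mathcal P_m}\hat\mu-\kappa L\epsilon\}$.
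3. Draw any remaining lists from a fixed flow in $\mathcal P_M$.

Each phase adds one linear constraint. Given access to $f^l$ and $h^l$, the algorithm therefore runs in polynomial time.

**Assumption 1.** $|\mu_e|\le1$ for every super-arm $e$.

**Assumption 2.** $c_1(y-x)\le f^l(y)-f^l(x)\le c_2(y-x)$ for all $l$ and all $x<y$.

Both follow from the assumptions of Shidani et al. It suffices that Assumption 2 holds on a known interval containing the indices, since the link can be extended linearly outside it.

**Theorem 1.** *Under Assumptions 1 and 2, there is an absolute constant $C$ such that RankML satisfies, for all $d,K,L,T$,*
$$\mathcal R_T\le C\,\kappa L\log(2d)\sqrt{dDT}.$$

The proof is in Appendix A.2. For $L\le K$ we have $D\le2\log2K$. Appendix B covers unknown weights and longer windows. It also shows that the factor $\log(2d)$ disappears for linear rewards.

## 5 A Matching Lower Bound

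**Theorem 2.** *For every $\alpha>2$ there are $c_\alpha,d_\alpha>0$ with the following property. Let $d\ge d_\alpha$, $\kappa=c_2/c_1\ge2$ and $\kappa^2d^2\le K\le d^\alpha$, and let $L,T\ge1$. Take $w_l=0$ and standard Gaussian noise. There are features, an infinitely differentiable link and a finite set of parameters satisfying Assumptions 1 and 2 such that every algorithm has, for one of these parameters,*
$$\mathcal R_T\ge c_\alpha L\min\big\{T,\ \kappa\sqrt{dT}\log^{3/2}d\big\}.$$

Combining the two theorems with the trivial bound $2LT$ gives the minimax rate.

**Corollary 1.** *In the range of Theorem 2, with $L\le K$, the minimax regret under Assumptions 1 and 2 is*
$$\Theta_\alpha\Big(L\min\big\{T,\ \kappa\sqrt{dT}\log^{3/2}d\big\}\Big).$$

The proof of Theorem 2 is in Appendix C; here is the idea. Each item is a set of about $\sqrt d$ coordinates, and any two items share only a few. Every coordinate carries random jumps at $J\asymp\log d$ scales. The coordinates of one hidden item carry extra jumps, which raise the mean index by order $\gamma$ at each scale. The hidden item thus gains order $\sqrt d\,J\gamma$.

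The link is concave on average at every scale near typical indices. This lets us balance the extra upward and downward jumps so that their effects on the other items' rewards cancel to first order. The learner then gains information at rate $\gamma^2$ rather than $J^2\gamma^2$.

Two points need proof. The learner cannot profit by selecting items on which the cancellation fails (Lemma 4). Nor can it profit from the coordinates that items share (Lemma 5).

## 6 Conclusion

Slope bounds alone permit regret proportional to $\sqrt d$, up to logarithms, in ranking with dependent positions. For polynomial catalogues we have determined the rate up to a constant. The hard link depends on $d$ and $T$ and has a large second derivative, so Theorem 2 is consistent with better rates for a fixed smooth link. The exact rate outside the range $\kappa\ge2$, $\kappa^2d^2\le K\le d^{O(1)}$ is not settled here.

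## A RankML Proofs

### A.1 Proof of Lemma 1

Exactly $G$ levels have $2^j\ge\epsilon^{-2}$. Over the other levels, $\sum_j\epsilon2^{j/2}\le3$. Hence $\sum_jn_j2^j\le N(G+3)+2N\le6GN$.

Condition on the super-arm $e$ of a batch. Its interval contains $u_e$, the noise has variance at most one, and $h^l$ is 1-Lipschitz. So $\mathbb E(Y_i-u_e)^2\le\min\{4b_e^2,2^{-i}\}$ for $i\ge-1$, and
$$\mathbb E(Y_j-Y_{j-1})^2\le16\min\{b_e^2,2^{-j}\}.$$

Put $\beta_e=x^{\mathsf T}V_l^{-1}x_e$. Summing over $E_l$,
$$\sum_e\pi_e\beta_e^2/s_e=\|x\|^2_{V_l^{-1}},\qquad\sum_e\pi_e\beta_eu_e/s_e=\langle x,\theta^l\rangle .$$
The expectations telescope over the levels, so the bias is $\sum_e\pi_e\beta_es_e^{-1}\mathbb E[Y_{\log_2N}-u_e\mid e]$. By Cauchy–Schwarz, its square is at most $\|x\|^2_{V_l^{-1}}/N$.

The batches are independent, so the variance is at most
$$16\sum_e\pi_e\beta_e^2s_e^{-2}\sum_j\min\{b_e^2,2^{-j}\}/n_j .$$
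Splitting the inner sum at $2^j=\epsilon^{-2}$ bounds it by
$$\frac1N\Big(G+\frac1\epsilon\sum_j\min\{b_e^22^{j/2},2^{-j/2}\}\Big)\le\frac{G+7b_e/\epsilon}N\le\frac{7Gs_e}N .$$
The variance is thus at most $112G\|x\|^2_{V_l^{-1}}/N$. ∎

### A.2 Proof of Theorem 1

**The design.** Let $\pi^\circ$ maximize $\sum_l\log\det V_l$ over $\mathcal P_m$. First-order optimality says that, for every $\pi'\in\mathcal P_m$, the sum $\sum_l\operatorname{tr}(V_l(\pi^\circ)^{-1}V_l(\pi'))$ is at most the total dimension of the spans. This is at most $Ld$.

If $\pi$ is within $1/6$ of the maximum, the eigenvalues $\lambda$ of the matrices $V_l(\pi^\circ)^{-1}V_l(\pi)$ therefore satisfy $\sum(\lambda-1-\log\lambda)\le1/6$. Each eigenvalue then exceeds $1/2$, which gives (1).

**The widths.** We claim that at the start of phase $m$, $b(\pi')\le L2^{-m}$ for every $\pi'\in\mathcal P_m$. This is clear for $m=0$. If it holds for $m$, then $s(\pi')\le2L$. By Cauchy–Schwarz and (1), the updated radii satisfy
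$$b(\pi')\le22\sqrt{G/N}\sqrt{2L}\sqrt{2Ld}\le L\epsilon/2\qquad(\pi'\in\mathcal P_m).\tag{2}$$
This proves the claim.

**The intervals.** Call a phase *successful* if all its updated intervals contain their indices. The initial intervals are valid by Assumption 1. Condition on a past in which all earlier phases were successful. By Lemma 1, for each active $e$, a sweep violates
$$|\langle x_e,\hat\theta^l-\theta^l\rangle|\le22\sqrt{G/N}\|x_e\|_{V_l^{-1}}$$
with probability at most $1/4$.

At one position these violations are at most $K^2$ complements of slabs, a class of VC dimension $O(d)$. Consider the largest deviation of their frequencies from their probabilities over $n$ independent sweeps. The standard finite-class and VC bounds give it expectation at most $C\sqrt{\min\{d,\log2K\}/n}$. By McDiarmid's inequality, it exceeds its expectation by $1/8$ with probability at most $e^{-n/32}$.

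Take a union bound over positions. For large $C_0$, all frequencies are below $1/2$, and so phase $m$ is successful, with probability at least $1-4^{m-M}$.

**The regret.** In a successful phase, (2) gives $|\hat\mu-\mu|\le\kappa L\epsilon/2$ on $\mathcal P_m$. By induction, if the phases before $m$ are successful, then $\mathcal P_m$ contains an optimal list and all its flows have gap at most $4\kappa L2^{-m}$. The polytopes are nested, so this bound persists even if phase $m$ fails. Therefore
$$\mathcal R_T\le4\kappa L\Big(\sum_{m<M}2^{-m}\,6GN_04^m\lceil C_0(D+M-m)\rceil+2^{-M}T+\sum_{m<M}4^{m-M}2^{-m}T\Big).$$
The first sum is empty if $M=0$, and is $O(GN_0D2^M)$ otherwise. The other terms are $O(2^{-M}T)$. By the choice of $M$, the total is $O(\kappa L\sqrt{GN_0DT})$. Finally, $GN_0=O(d\log^22d)$. ∎

## B Generalizations of RankML

**Unknown weights and windows.** The proof used no property of $x_e$ other than $u_e=\langle\theta^l,x_e\rangle$. If $w_l$ is unknown, we use the lifting of Shidani et al., with feature $(v_j,v_i)$ and parameter $(\theta^l,w_l\theta^l)$. This doubles $d$, so Theorem 1 and Corollary 1 still hold. If rewards depend on $S$ consecutive items, super-arms become $S$-tuples. Theorem 1 then holds with $Sd$ and $K^S$ in place of $d$ and $K$.

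**Linear rewards.** If $f^l(x)=x$, take $s_e=1$ and let a sweep play $N$ independent lists once each. The estimator $V_l^{-1}N^{-1}\sum_tr_t^lx_{e_t}$ is unbiased, with variance at most $2\|x\|^2_{V_l^{-1}}/N$ in each active direction $x$. Appendix A.2 then applies with $G=1$ and $N_0=88^2d$, and gives $\mathcal R_T=O(L\sqrt{dDT})$.

## C Lower Bound Proofs

This appendix has its own notation. Constants $C$ depend only on $\alpha$, and $d$ is large.

Choose a prime $q\in[\sqrt d/2,\sqrt d]$, and let $r\ge2$ be the least integer with $q^{r+1}\ge\kappa^2q^{5/2}$. Then $q^{r+1}\le\kappa^2q^{7/2}\le K$ and $r\le3\alpha$. Set
$$J=\lfloor(\log_3q)/200\rfloor,\qquad\gamma=3^{-J},\qquad\zeta=\log^2q,\qquad t_*=c_*\gamma^{-2}\log q,$$
where $c_*\in(0,1)$ is fixed at the end. A quantity is *negligible* if it is $O(q^{-n})$ for every $n$, uniformly over algorithms.

### C.1 The Link

Write an integer $u$ in base three with digits in $\{-1,0,1\}$. Read the digits from most to least significant, updating an integer state $S$ that starts at zero:

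- If $S=0$, the digit $e$ sets $S=-e$.
- If $S\ne0$, a zero digit moves $S$ one step toward zero, and a nonzero digit moves it one step away.

Give a state the value $\operatorname{sign}(S)(1-2^{-|S|})$, and let $g$ equal the value of the final state on $[u-\frac12,u+\frac12)$. Define
$$\phi(x)=\int_0^xg,\qquad f(x)=x+\phi(x)/4 .$$
The slopes of $f$ lie in $[3/4,5/4]$, and $\phi$ is even. If $z\in3^n\mathbb Z$ and the state is zero after the digits of $z$ of order at least $n$, then
$$f(z+x)=f(z)+f(x)\qquad\text{for }|x|\le3^n/2.\tag{3}$$

The value of each state is the average of the values of its three successors. Hence the average of $g$ over a ternary cell is the value of that cell's state. The cell $[3^i/2,3^{i+1}/2]$ has state $-1$, so $\phi(3^n/2)=-(3^n-1)/4$. For $i\ge1$, its left and middle thirds have states $-2$ and $0$. Thus
$$\phi(3^i)=\phi(3^i/2)-\tfrac343^{i-1}-\phi(3^{i-1}/2)=-\tfrac5{12}3^i .$$
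Since $\phi(1)=-1/4$, we have
$$\phi(\pm3^i)\le-3^i/4\qquad\text{for all }i\ge0.\tag{4}$$

For jump counts $m_i^\pm$, $0\le i<J$, put $Z=\sum_i3^i(m_i^+-m_i^-)$. Write $Z_{<n}$, $Z_{\ge n}$ and so on for its partial sums. Let $M_i=m_i^++m_i^-$, with $M_i=0$ for other integers $i$, and let $M(I)=\sum_{i\in I}M_i$.

Under $Q_0$ the counts are independent Poisson variables with a small absolute mean $\lambda$. Define
$$A_i^\pm=3^{-i}\mathbb E_0|f(Z\pm3^i)-f(Z)|,\qquad\chi_i^\pm=\gamma3^{-i}A_i^\mp,$$
$$D_i(u)=3^{-i}\sum_\pm A_i^\mp\big(f(u\pm3^i)-f(u)\big).$$
Then $A_i^\pm\in[3/4,5/4]$, $|D_i|\le4$ and $\mathbb E_0D_i(Z)=0$. Under $Q_s$, with expectation $\mathbb E_s$, the counts are independent Poisson variables with means $\lambda+s\chi_i^\pm$.

For $j\in\mathbb Z$ and integers $h\ge0$, let $\mathcal B_{j,h}$ be the event $M([j-h,j+h])\ge h/16$. Let $H_j$ be the largest $h$ for which it occurs. The definition gives
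$$M_n\le1+H_j+|n-j|\qquad\text{for all }n.\tag{5}$$

**Lemma 2.** *For a sufficiently small absolute $\lambda>0$:*

*(a) $Q_s(\mathcal B_{j,h})\le e^{-20h}$ for $0\le s\le r$.*

*(b) $A_i^--A_i^+\ge1/10$.*

*(c) If $j-i>H_j$ and $i'=\lceil(i+j)/2\rceil$, then $D_i(Z)=D_i(Z_{<i'})$.*

*Proof.* (a) For large $q$, each $M_i$ has mean at most $3\lambda$. For $h\ge1$, the Poisson tail bound gives probability at most $(144e\lambda)^{h/16}$.

For the other parts, call a level $n\ge1$ *clean* if $M(I)\le|I|/4$ for every integer interval $I\ni n$. At a clean level, $M_{n-1}=M_{n-2}=0$ and $M_{n-h}\le(h+1)/4$. Hence $|Z_{<n}|\le3^n/16$.

Adding $\pm3^i$ to an integer increases its number of nonzero digits by at most one. So for every $h\ge1$, at most $M([n,n+h))\le h/4$ of the digits of $Z_{\ge n}$ with orders in $[n,n+h)$ are nonzero. After the digits of order at least $n$ have been read, $|S|$ equals the largest excess of nonzero over zero digits in such a window, the empty window included. The state is therefore zero, and (3) gives
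$$f(Z+x)-f(Z)=f(Z_{<n}+x)-f(Z_{<n})\qquad(|x|\le3^{n-1}).\tag{6}$$

(b) We have $A_i^--A_i^+=3^{-i}\mathbb E_0[2f(Z)-f(Z+3^i)-f(Z-3^i)]$. The bracket is always at least $-3^i/2$. When $i+1$ is clean, (4) and (6) make it at least $3^i/8-|Z_{\le i}|$. Moreover, $\mathbb E_0|Z_{\le i}|\le3\lambda3^i$. A level fails to be clean with probability at most $\sum_{n\ge1}n(8e\lambda)^{n/4}$. Both errors vanish as $\lambda\to0$.

(c) Suppose $(i,i']$ contains a clean level. It remains clean after the jumps at levels $\ge i'$ are deleted, so (6) proves the claim.

Otherwise, each point of $(i,i']$ lies in an interval $I$ with $M(I)>|I|/4$. The union $U$ of these intervals is an interval. A minimal subfamily with the same union covers each point at most twice, so $M(U)>|U|/8$. With $h=2|U|\ge j-i$ we have $U\subset[j-h,j+h]$. Thus $H_j\ge j-i$, contrary to the hypothesis. ∎

### C.2 The Information in One Arm

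The next lemma shows that a test function at scale $3^j$ feels only about $1+H_j$ of the $J$ perturbations.

**Lemma 3.** *Let $F$ be bounded, with two bounded continuous derivatives. For $j\in\mathbb Z$ put*
$$F^*(y)=\sup_{|y'-y|\le3^j}\big(|F|+3^j|F'|+9^j|F''|\big)(y').$$
*Then, for $0\le s\le r$,*
$$|\mathbb E_sF(f(Z))-\mathbb E_0F(f(Z))|\le C\gamma3^{-j}\,\mathbb E_s\big[(1+H_j)F^*(f(Z))\big].$$

*Proof.* Write $R_s=3^{-j}\mathbb E_s[(1+H_j)F^*(f(Z))]$. For $s'\le s$ we have $dQ_{s'}/dQ_s\le e^{C\gamma}\le2$, so $R_{s'}\le2R_s$. It therefore suffices to bound the absolute value of
$$\frac d{ds}\mathbb E_sF(f(Z))=\sum_{i,\pm}\chi_i^\pm\,\mathbb E_s\big[F(f(Z\pm3^i))-F(f(Z))\big]$$
by $C\gamma R_s$.

For $i\ge j$, use the Poisson identity $\mathbb E\,G(m+1)=\mathbb E[mG(m)]/\mathbb Em$. The $i$-th term is at most $C\gamma3^{-i}\mathbb E_s[(1+M_i)|F(f(Z))|]$ in absolute value. By (5), these bounds sum to at most $C\gamma R_s$.

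For $i<j$, use Taylor's formula. The remainders sum to at most $C\sum_{i<j}\gamma3^{-i}9^{i-j}\mathbb E_sF^*(f(Z))\le C\gamma R_s$. The main term is $\gamma\sum_{i<j}\mathbb E_s[U\,D_i(Z)]$, where $U=F'(f(Z))$.

Fix $i<j$, and put $i'=\lceil(i+j)/2\rceil$ and $\tilde D_i=D_i(Z_{<i'})$. Obtain $\tilde Z$ from $Z$ by resampling the levels below $i'$, and let $\tilde U=F'(f(\tilde Z))$. Since $\tilde U$ is independent of $\tilde D_i$,
$$\mathbb E_s[UD_i(Z)]=\mathbb E_s[U(D_i(Z)-\tilde D_i)]+\mathbb E_s[(U-\tilde U)\tilde D_i]+\mathbb E_sU\cdot\mathbb E_s\tilde D_i .$$
We sum the absolute value of each term over $i$.

*First term.* By Lemma 2(c), the sum is at most $8\mathbb E_s[|U|H_j]\le8R_s$.

*Second term.* Considering separately whether $|f(Z)-f(\tilde Z)|\le3^j$, we find
$$|U-\tilde U|\le C9^{-j}|Z-\tilde Z|\big(F^*(f(Z))+F^*(f(\tilde Z))\big).$$
By exchangeability and (5),
$$\mathbb E_s|U-\tilde U|\le C9^{-j}\mathbb E_s\big[F^*(f(Z))(|Z_{<i'}|+3^{i'})\big]\le C3^{i'-j}(1+j-i')R_s .$$
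Each value of $i'$ occurs at most twice, so the sum is at most $CR_s$.

*Third term.* Lemma 2(a,c) and $\mathbb E_0D_i(Z)=0$ give $|\mathbb E_0\tilde D_i|\le Ce^{-(j-i)}$. The total variation distance between $Q_s$ and $Q_0$ is at most $C\gamma$. Hence $\sum_i|\mathbb E_s\tilde D_i|\le C+CJ\gamma\le C$, while $|\mathbb E_sU|\le R_s$. ∎

Now observe $X_t=tf(Z)+B_t$, where $B$ is an independent Brownian motion. Let $\hat\mu_s(t)$ be the posterior mean of $f(Z)$ at time $t$, computed with the prior $Q_s$.

**Lemma 4.** *For $0\le s\le r$ and every stopping time $\tau\le t_*$ of $X$,*
$$\mathbb E_s\int_0^\tau(\hat\mu_s-\hat\mu_0)^2dt\le C\gamma^2\,\mathbb E_s\tau+\text{negligible}.$$

*Proof.* Let $j=j(t)$ satisfy $9^{-j-1}<t\le9^{-j}$. Fix $t$ and $X_t$. Put $w(y)=(X_t-ty)/\sqrt t$ and $\ell(y)=e^{-w(y)^2/2}$, and write $\langle\cdot\rangle$ for posterior expectation under $Q_s$.

Apply Lemma 3 to $F(y)=(y-\hat\mu_s)\ell(y)$. Its means under the two priors are $0$ and $(\hat\mu_0-\hat\mu_s)\mathbb E_0\ell$. Since $3^j\sqrt t\in(1/3,1]$,
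$$F^*(y)\le C(3^j+|y-\hat\mu_s|)e^{2|w(y)|}\ell(y),\qquad|y-\hat\mu_s|\le3^{j+1}\big(|w(y)|+\langle|w|\rangle\big).$$
With $\Lambda=dQ_s/dQ_0$, Jensen's inequality gives $\mathbb E_s\ell/\mathbb E_0\ell=1/\langle1/\Lambda\rangle\le\langle\Lambda\rangle$. Put $\Psi=\max\{\Lambda,1+H_j,e^{|w(f(Z))|}\}$. These bounds yield
$$|\hat\mu_s-\hat\mu_0|\le C\gamma\langle\Psi\rangle\langle\Psi^4\rangle,\qquad\text{so}\qquad(\hat\mu_s-\hat\mu_0)^2\le C\gamma^2\langle\Psi^{10}\rangle .$$
By the tower property, it remains to prove
$$\mathbb E_s\int_0^\tau\Big(\Lambda^{10}+e^{10|B_t|/\sqrt t}+(1+H_{j(t)})^{10}\Big)dt\le C\,\mathbb E_s\tau+\text{negligible}.$$

*The density.* We have $\Lambda\le\exp(C\gamma\sum_iM_i)$. This is at most $2$ when $\sum_iM_i\le\zeta$. The complementary event contributes at most $t_*e^{CJ-\zeta}$, which is negligible.

*The noise.* Put $v=10B_t/\sqrt t$. By Itô's formula, the nonnegative process $t\cosh v$ has drift $51\cosh v-\frac v2\sinh v\le C-\cosh v$. Its mean tends to zero as $t\downarrow0$. Optional stopping gives $\mathbb E_s\int_0^\tau\cosh v\,dt\le C\mathbb E_s\tau$.

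*The selection of jumps.* Let $\mathbb E^y$ denote expectation when $X$ has the fixed drift $y$, and define
$$\omega_j(y)=9^j\,\mathbb E^y(\tau\wedge9^{-j})^2 .$$
Then $\sum_j\omega_j(y)\le C\mathbb E^y\tau$. By Markov's inequality, the expected length of $[0,\tau]\cap(9^{-j-1},9^{-j}]$ is at most $81\omega_j(y)$. We claim that
$$\omega_j(y)\le C\big(1+3^{-j}|y-y'|\big)^4\omega_j(y').\tag{7}$$

To see this, let $t'=\min\{9^{-j},|y-y'|^{-2}\}$ and $B'_t=X_t-y't$. Let $\varsigma$ be the minimum of $\tau$, $t'$ and the first time at which $|B'|=\sqrt{t'}$. Then $(\tau\wedge t')^2\le\varsigma^2+(B'_\varsigma)^4$. At time $\varsigma$, the likelihood ratio of drift $y$ to drift $y'$ is at most $e$. The Burkholder–Davis–Gundy inequality therefore gives
$$\mathbb E^y(\tau\wedge t')^2\le e\,\mathbb E^{y'}\big[\varsigma^2+(B'_\varsigma)^4\big]\le C\,\mathbb E^{y'}\varsigma^2 .$$
Since $\varsigma\le\tau\wedge9^{-j}\le(9^{-j}/t')(\tau\wedge t')$, this proves (7).

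Condition on $Z_{>j+h}=z$, which is independent of the pair $(Z_{\le j+h},\mathcal B_{j,h})$. The variable $|Z_{\le j+h}|$ has $L^8$ norm at most $C3^{j+h}$. It is also at most $3^{j+h}$ with probability at least $1/2$. Use (7) in both directions, with Cauchy–Schwarz and Lemma 2(a):
$$\mathbb E_s\big[\omega_j(f(Z))\mathbf 1_{\mathcal B_{j,h}}\mid z\big]\le C81^he^{-10h}\omega_j(f(z))\le C81^{2h}e^{-10h}\,\mathbb E_s[\omega_j(f(Z))\mid z].$$
Now $81^2<e^9$ and $(1+H_j)^{10}\le\sum_h(1+h)^{10}\mathbf 1_{\mathcal B_{j,h}}$. Hence
$$\mathbb E_s[(1+H_j)^{10}\omega_j(f(Z))]\le C\,\mathbb E_s\omega_j(f(Z)).$$
Summing over $j$ completes the proof. ∎

### C.3 Decoupling the Arms

**The instance.** The arms are the $q^{r+1}$ polynomials of degree at most $r$ over $\mathbb F_q$. The feature of an arm $a$ is the indicator of its graph $z_a\subset\mathbb F_q^2$, padded with zeros to dimension $d$. Any further items are duplicates, which we identify with their originals. Distinct graphs share at most $r$ points, and each point lies on a fraction $1/q$ of the graphs.

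Fix a hidden arm $k$. Each point $p$ receives a vector $\xi_p=(m_{p,i}^\pm)$ of jump counts. All counts are independent and Poisson, with means
$$\lambda/q+\mathbf 1\{p\in z_k\}\chi_i^\pm .$$
Put $\vartheta_p=\sum_i3^i(m_{p,i}^+-m_{p,i}^-)$ and $u_a=\sum_{p\in z_a}\vartheta_p$. Then $u_a$ is distributed as $Z$ under $Q_{|z_a\cap z_k|}$.

Call $\xi$ *sparse on $a$* if it has at most $\zeta$ jumps on $z_a$. Except with negligible probability, $\xi$ is sparse on every $a\ne k$.

**Continuous time.** Arm $a$ carries a process $X_a(t)=\mu_at+B_a(t)$, with independent Brownian motions. A deterministic policy selects the arm $a_t$ and keeps it fixed on consecutive intervals of length $\sigma^2$. Its information $\mathcal F_t$ consists of each $X_a$ up to time $N_a(t)=\int_0^t\mathbf 1\{a_s=a\}ds$. An increment over one interval, divided by $\sigma$, is a reward with mean $\sigma\mu_a$ and standard Gaussian noise.

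We compare three priors on the means:

- Under $\mathbb P_k$, $\mu_a=f(u_a)$ for $a\ne k$, and $\mu_k$ is an independent copy of $f(Z)$ under $Q_0$.
- Under $\mathbb Q_k$, the means are independent, with the same marginals as under $\mathbb P_k$.
- Under $\mathbb Q_\varnothing$, they are independent copies of $f(Z)$ under $Q_0$.

The likelihood of fixed means is $\prod_a\ell_a$, where $\ell_a=\exp(\mu_aX_a(N_a)-\mu_a^2N_a/2)$. By Itô's formula, the logarithm of its prior average has differential $\hat\mu\,dX-\hat\mu^2dt/2$. Here $dX$ is the observed increment and $\hat\mu$ is the posterior mean of the current arm. Under that prior, $dX-\hat\mu\,dt$ is a Brownian increment. So for two priors and a stopping time $\tau\le t_*$,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\big|_{\mathcal F_\tau}=\tfrac12\,\mathbb E_{\mathbb P}\int_0^\tau(\hat\mu^{\mathbb P}-\hat\mu^{\mathbb Q})^2dt\tag{8}$$
whenever the right side is finite.

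Under $\mathbb Q_k$, the processes of the other arms are independent of $X_a$. Given them, $N_a(t_*)$ is a stopping time of $X_a$. Applying Lemma 4 to each arm gives
$$\mathrm{KL}(\mathbb Q_k\|\mathbb Q_\varnothing)\big|_{\mathcal F_{t_*}}\le C\gamma^2t_*+o(1)=Cc_*\log q+o(1).\tag{9}$$

To measure how much the learner compares arms through a point $p$, define
$$N_{p,a}=\sum_{b\ne a:\,p\in z_b}N_b,\qquad\psi_p=\sum_{\{a,b\}:\,a\ne b,\ p\in z_a\cap z_b}N_aN_b .$$
Up to time $t_*$ these satisfy
$$d\psi_p=\mathbf 1\{p\in z_{a_t}\}N_{p,a_t}dt,\qquad\psi_p\le t_*^2,\qquad\sum_p\psi_p\le rt_*^2,\qquad\sum_{p\in z_a}N_{p,a}\le rt_*.\tag{10}$$
Let $\tau_k$ be the first time at which $\sum_{p\in z_k}\psi_p=q^{-1/2}$, capped at $t_*$.

**Lemma 5.** *The total variation distance between $\mathbb P_k$ and $\mathbb Q_k$ on $\mathcal F_{\tau_k}$ is $o(1)$, uniformly in $k$ and the policy.*

*Proof.* Clip all means to $[-\bar\mu,\bar\mu]$, where $\bar\mu=2\cdot3^J\zeta$. This changes both laws negligibly. Note that $\bar\mu^2$, $t_*$ and $\zeta$ are at most $q^{0.011}$. We work under $\mathbb P_k$.

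*Step 1: small changes are invisible.* For $a\ne k$ and a configuration $\xi'$ that agrees with $\xi$ off $z_a$, let
$$\rho_t=\prod_{b\ne a,k}\ell_b(\xi')/\ell_b(\xi).$$
Given $\xi$, we can write $\log\rho_t=W_t-v_t/2$, where $W$ is a continuous martingale with quadratic variation
$$v_t\le4\bar\mu^2\sum_{p:\,\xi_p\ne\xi'_p}N_{p,a}(t).\tag{11}$$

Let $\mathcal E_t$ be the event that $\xi$ is sparse on every $a\ne k$ and that, for every such $a$, every such $\xi'$ sparse on $a$, and every $t'\le t$,
$$v_{t'}\le q^{-1/5}\quad\Longrightarrow\quad|\log\rho_{t'}|\le q^{-1/20}.$$
By the exponential martingale inequality, one pair $(a,\xi')$ violates this with probability at most $2\exp(-q^{1/10}/8)$. There are at most $q^{r+1}(2Jq+1)^\zeta$ pairs. Hence $\mathcal E_{t_*}$ fails with negligible probability.

*Step 2: the learner rarely compares arms through a jump.* Fix $p\notin z_k$ and $0<x\le q^{-1/2}$. On the event $\psi_p(t_*)\ge x$, let $\tau$ be the first time at which $\psi_p=x$. Let $a$ be the most observed arm through $p$ at that time. Then $a\ne k$ and
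$$2\psi_p=\sum_{b:\,p\in z_b}N_bN_{p,b}\ge N_{p,a}^2,$$
so $N_{p,a}\le2q^{-1/4}$. By (10), at least $q/2$ points $p'\in z_a\setminus z_k$ have $N_{p',a}\le q^{-1/2}$.

For such a point, swapping $\xi_p$ and $\xi_{p'}$ preserves the prior, the mean $\mu_a$ and sparsity on $a$. By (11), the swap has $v_\tau\le q^{-1/5}$. On $\mathcal E_\tau$ it therefore changes the posterior mass by a factor of at most two. Thus
$$\mathbb P_k(\xi_p\ne0,\ \mathcal E_\tau\mid\mathcal F_\tau)\le2\,\mathbb P_k(\xi_{p'}\ne0,\ \xi\text{ sparse on }a\mid\mathcal F_\tau).$$
Averaging over $p'$ bounds the left side by $4\zeta/q$. Consequently
$$\mathbb P_k(\xi_p\ne0,\ \psi_p(t_*)\ge x)\le\frac{4\zeta}q\,\mathbb P_k(\psi_p(t_*)\ge x)+\text{negligible}.$$
Integrate over $x\le q^{-1/2}$, use $\psi_p\le t_*^2q^{1/2}\min\{\psi_p,q^{-1/2}\}$, and sum over $p$ using (10):
$$\mathbb E\sum_{p\notin z_k}\mathbf 1\{\xi_p\ne0\}\psi_p(t_*)\le4r\zeta t_*^4q^{-1/2}+\text{negligible}\le q^{-0.4}.\tag{12}$$

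*Step 3: comparing posterior means.* Fix $t$ and let $a=a_t$. If $a=k$, the two posterior means agree. Otherwise, let $\Pi_a$ be the posterior law of $\xi|_{z_a}$ given the observations of arm $a$ alone. Form $\xi'$ by replacing $\xi|_{z_a}$ with a conditionally independent draw from $\Pi_a$. Then
$$\hat\mu^{\mathbb P_k}-\hat\mu^{\mathbb Q_k}=\mathbb E[\mu_a(\xi)-\mu_a(\xi')\mid\mathcal F_t].$$
Given $\mathcal F_t$, the mass of the pair $(\xi,\xi')$ is proportional to
$$\mathrm{prior}(\xi)\,\mathrm{prior}(\xi'|_{z_a})\,\ell_a(\xi)\,\ell_a(\xi')\prod_{b\ne a,k}\ell_b(\xi).$$
Exchanging $\xi$ and $\xi'$ multiplies this mass by $\rho_t$. The joint law is thus at total variation distance $\mathbb E[(1-\rho_t)_+\mid\mathcal F_t]$ from its exchanged version. Hence
$$(\hat\mu^{\mathbb P_k}-\hat\mu^{\mathbb Q_k})^2\le4\bar\mu^2\,\mathbb E[(1-\rho_t)_+\mid\mathcal F_t].\tag{13}$$

For each fixed $a\ne k$, the probability $\Pi_a(\text{not sparse})$ is a bounded martingale in the filtration of $X_a$, and its mean is negligible. By Doob's inequality and a union bound over arms, $\xi'$ is sparse on $a_t$ except with negligible probability. When it is sparse and $\mathcal E_t$ holds,
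$$(1-\rho_t)_+\le q^{-1/20}+q^{1/5}v_t .$$

We now integrate the sum in (11) up to $\tau_k$, restricted to sparse $\xi'$, and take expectations. Its points are of three kinds.

- Points of $z_k$ contribute at most $q^{-1/2}$, by (10) and the definition of $\tau_k$.
- Other points with $\xi_p\ne0$ contribute at most $q^{-0.4}$, by (12).
- Other points with $\xi'_p\ne0$ contribute at most $rt_*^2\zeta/(q-r)$. Indeed, the points of $z_a\setminus z_k$ are exchangeable under $\Pi_a$, and at most $\zeta$ of them are occupied.

The total is at most $3q^{-0.4}$. By (8) and (13), the divergence on $\mathcal F_{\tau_k}$ is at most
$$2\bar\mu^2\big(t_*q^{-1/20}+12\bar\mu^2q^{-1/5}\big)+\text{negligible}=o(1).$$
Pinsker's inequality completes the proof. ∎

### C.4 Proof of Theorem 2

**The hidden arm is rarely played.** Put $\Gamma=\kappa qJ\gamma$ and $n_*=1/(100\Gamma^2)$, and let $k$ be uniform. The event
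$$\mathcal A_k=\{N_k(t_*)\ge n_*\}\cup\Big\{\sum_{p\in z_k}\psi_p(t_*)\ge q^{-1/2}\Big\}$$
belongs to $\mathcal F_{\tau_k}$. For any fixed history, (10) shows that the fraction of $k$ for which it occurs is at most
$$\frac{t_*}{n_*q^{r+1}}+\frac{rt_*^2}{\sqrt q}\le q^{-1/3}.$$
The law $\mathbb Q_\varnothing$ does not depend on $k$. By (9) and Fano's inequality, the average of $\mathbb Q_k(\mathcal A_k)$ is at most $(Cc_*\log q+1)/\log q^{1/3}$. Fix $c_*$ so that this is at most $1/20$ for large $q$. By Lemma 5, the average of $\mathbb P_k(\mathcal A_k)$ is at most $1/20+o(1)$.

**The hidden arm is much better.** By Lemma 2(b),
$$\mathbb Eu_k=q\gamma\sum_i(A_i^--A_i^+)\in[qJ\gamma/10,\ qJ\gamma/2],\qquad\operatorname{Var}u_k\le Cq .$$
Let $\mathcal G$ be the event that $u_k\in[qJ\gamma/20,qJ\gamma]$ and $\xi$ is sparse on every $a\ne k$. It has probability $1-o(1)$. It contains finitely many configurations, because every point lies on some graph other than $z_k$. On $\mathcal G$, every $a\ne k$ has
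$$|u_a|\le3^J\zeta\le\bar u:=\lfloor qJ\gamma/40\rfloor .$$

Let $\tilde f$ equal $f$ up to $\bar u$ and have slope $5\kappa/8$ afterwards. Only its values at integers matter, and its unit increments lie in $[3/4,5\kappa/8]\subset(0.7,0.7\kappa)$. We may therefore replace it by an infinitely differentiable function with the same integer values and with derivative in $[0.7,0.7\kappa]$. On $\mathcal G$, all arms satisfy $|\tilde f(u_a)|\le\Gamma$, and
$$\tilde f(u_k)-\tilde f(u_a)\ge\Gamma/64\qquad(a\ne k).$$

Consider the model with means $\tilde f(u_a)$. With probability $1-o(1)$, its means differ from those of $\mathbb P_k$ only at arm $k$, and there by at most $2\Gamma$. Condition on such means and stop when $N_k=n_*$, or at time $t_*$. The divergence is at most $n_*(2\Gamma)^2/2=1/50$, so the total variation distance is at most $1/10$.

In this model, then, $N_k(t_*)\ge n_*$ has probability at most $3/20+o(1)$. After conditioning the prior on $\mathcal G$, this probability is still at most $1/2$.

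**Rescaling.** Set $\sigma=\min\{\sqrt{t_*/T},\,1/\Gamma\}$, so that $T$ rounds fit within time $t_*$. Extend the policy arbitrarily up to $t_*$. Use the link $y\mapsto\sigma\tilde f(c_1y/(0.7\sigma))$ and the parameter $\theta=0.7\sigma\vartheta/c_1$, drawn from the conditioned prior. The slopes lie in $[c_1,c_2]$ and the mean rewards lie in $[-1,1]$.

With probability at least $1/2$, the hidden arm is played fewer than
$$n_*/\sigma^2=\max\{n_*T/t_*,\,1/100\}\le T/2$$
times. The Bayes regret for one position is therefore at least
$$\frac{T\sigma\Gamma}{256}=\frac1{256}\min\Big\{T,\ \kappa qJ\sqrt{c_*T\log q}\Big\}\ge c_\alpha\min\big\{T,\ \kappa\sqrt{dT}\log^{3/2}d\big\}.$$

Finally, draw $\theta^1,\dots,\theta^L$ independently from this prior. Since $w_l=0$, the regret is the sum of the regrets at the $L$ positions. Fix a position, and condition on the algorithm's randomness and on the parameters and noise of the other positions. What remains is a deterministic policy for that position, to which the last bound applies. Summing over positions bounds the Bayes regret as claimed, and some parameter in the finite support attains at least this value. ∎
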